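# Fast Matrix Multiplication under Optimal Rounding: The Exact Error Floor and Its Attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

Each level of a Strassen recursion saves one product in eight and gives up some accuracy. Xie et al. proved that, when the encoded operands receive uncorrelated rounding noise, the best rank-7 realization multiplies the RMS error by $5/3$ per level. That figure is not a lower bound on realized error, because an implementation may choose its number format and may round its operands jointly. We determine the true floor. For Gaussian inputs at high resolution, the least RMS error of a depth-$\ell$ recursion, over all realizations, all $b$-bit formats and all rounding rules, is exactly $\kappa^\ell$ times the Shannon limit for cubic multiplication, where
$$\kappa=(128/27)^{1/8}=1.2147\ldots.$$
One level therefore costs $0.281$ bits, against $0.737$ bits under uncorrelated noise. The lower bound combines an entropy inequality with a determinant certificate valid on the whole rank-7 class. The upper bound uses nested lattices and a volume inequality obtained by interpolating among $A_2\otimes A_2$, $A_4$ and $D_4$. The same growth rate is optimal for ordinary integer words, where an explicit error-feedback rule achieves $1.2293$ per level.

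## 1 Introduction and Positioning

A fast matrix-multiplication algorithm forms linear combinations of input blocks, multiplies them in pairs, and decodes the products. On low-precision hardware each combination must fit a short word. Xie et al. [1] modeled the resulting roundings as uncorrelated noises, which makes the mean-squared error proportional to a coefficient functional $\Phi$. They found the realization $T^*$ of Strassen's algorithm [2] that minimizes $\Phi$ and obtained a floor of $5/3$ per level. They also noted that their certificate gives no lower bound on realized error.

The missing freedom is the rounding rule. Seven encoded operands are formed from four blocks, so they obey three linear relations. Their rounding errors can be made to respect these relations, or to break them in ways that cancel in the decoder. This paper settles how much accuracy a rank-7 recursion must lose when realization, format and rounding rule are chosen together.

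Earlier analyses leave this choice open. Classical stability bounds treat rounding errors as adversarial [4, 5], as do the growth factors of Dai and Lim [6] and of Dumas, Pernet and Sedoglavic [7]. Liu [8] proves a one-bit cost for seven products under independent box perturbations, and gives converses for quantized products; there the errors enter after multiplication. Rounding the inputs first and running the algorithm exactly on integer codes is a familiar alternative, used for example in [9]. With one common step it already gives $\sqrt2$ per level on Gaussian data. For the standard product, Ordentlich and Polyanskiy [10] found the rate–distortion limit, and Sao et al. [11] study coordinated rounding. We know of no earlier sharp limit of this kind for a fast algorithm.

Our lower bound rests on one observation. However the operands are rounded, the errors on a linearly independent set of them must fill a certain volume. We dominate an average of such volumes by the output error. The matching construction rounds the input so that every encoded operand lands exactly on its own grid, with coarser grids for larger operands.

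We prove three results.

- **A floor for every rounding rule.** Every depth-$\ell$ rank-7 recursion has error constant at least $\kappa^\ell$. No independence, unbiasedness or grid structure is assumed.
- **Exact attainment at every depth.** The constant equals $\kappa^\ell$ precisely when each level uses $T^*$. The realization singled out in [1] thus remains the unique optimum, with a smaller constant.
- **The same growth rate in integer words.** Scalar integer operands reach $\kappa^\ell$ up to a factor $O(\ell)$. An explicit rule with quasi-linear cost comes within $1.2\%$ per level.

Appendices A–E contain the supporting proofs.

## 2 The Rounding Objective and Its Hardware Interpretation

### 2.1 Rounding Rules and the Error Constant

Logarithms are binary and norms are Frobenius norms. We write $H$ for entropy and $h$ for differential entropy. A *depth-$\ell$ recursion* is a Kronecker product $D=D_1\otimes\cdots\otimes D_\ell$ of exact real rank-7 decompositions of $\langle2,2,2\rangle$, which may differ between levels. It has encoding forms $u_r,v_r$ and decoding matrices $W_r$, for $1\le r\le7^\ell$.

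Let $A,B$ be independent $2^\ell\times2^\ell$ arrays of $m\times m$ blocks with iid standard Gaussian entries. The encoded blocks $x_r=u_r(A)$ and $y_r=v_r(B)$ satisfy $AB=\sum_rW_r\otimes x_ry_r$.

A *rounding rule of rate $b$* replaces these blocks by discrete random blocks $\hat x_r,\hat y_r$ with
$$H(\hat x_r)\le bm^2,\qquad H(\hat y_r)\le bm^2 .$$
The family $(\hat x_r)$ may depend arbitrarily on $A$ and on private randomness. The family $(\hat y_r)$ may depend on $B$ and on independent randomness. This covers every representation that spends at most $b$ bits per entry of each encoded block, scales included: integers, floating point, block scaling and vector codebooks.

Let $\nu$ be the largest of the ratios $\mathbb E\|\hat x_r-x_r\|^2/\mathbb E\|x_r\|^2$ and their counterparts for $y_r$. As in [1], products and decoding are exact. The relative mean-squared error is
$$\mathcal E=\frac{\mathbb E\big\|\sum_rW_r\otimes\hat x_r\hat y_r-AB\big\|^2}{\mathbb E\|AB\|^2}.$$
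For cubic multiplication its optimal value is $2\cdot4^{-b}$ to leading order [10]. We therefore define the *error constant* $\mathcal K(D)$ by
$$\mathcal K(D)^2=\inf\ \liminf\ \frac{\mathcal E}{2\cdot4^{-b}},$$
where the infimum is over block sizes $m$ and over sequences of rules with that block size and $\nu\to0$.

Orthogonal changes of basis, term permutations and termwise rescalings preserve $\mathcal K$. Following [1], we call these changes *gauge*.

### 2.2 Integer Words

An *integer rule of resolution $\delta$* puts each entry of $\hat x_r$ on a grid $q_r\mathbb Z$ with $q_r\ge\delta\|u_r\|$, and treats $\hat y_r$ likewise. To leading order, its integer codes have RMS size at most $1/\delta$. They thus need no longer a word than cubic multiplication with step $\delta$, whose error is asymptotic to $\delta^2/6$. Define
$$\mathcal K_{\mathbb Z}(D)^2=\inf\ \liminf\ \frac{\mathcal E}{\delta^2/6}$$
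over sequences of integer rules with $\delta,\nu\to0$. Independently dithered rounding with $q_r=\delta\|u_r\|$ gives the ratio $\Phi(D)/8^\ell$ predicted in [1].

## 3 A Class-Wide Floor for Every Rounding Rule

**Theorem 1 (exact error floor).** *Every depth-$\ell$ recursion satisfies*
$$\mathcal K(D)\ \ge\ \kappa^\ell,\qquad \kappa=(128/27)^{1/8}.$$
*Equality holds if and only if every level is gauge-equivalent to $T^*$.*

The proof has four components.

| Component | Role | Proof |
|---|---|---|
| Lemma 2 | Errors on linearly independent operands fill a minimum volume | Appendix A |
| Lemma 3 | Output error dominates those volumes in every realization | Appendix B |
| Lemma 4 | No rational subspace obstructs joint rounding at $T^*$ | Appendix C |
| Lemma 5 | Nested lattices attain the volume bound | Appendix D |

### 3.1 Coordinates for the Rank-7 Class

We use the symmetric form of Strassen's algorithm; see, for example, [12]. Let $w_1=(1,0)^\top$, $w_2=(0,1)^\top$ and $w_3=(-1,-1)^\top$, with indices modulo 3. Let $w^\vee$ be the row vector $\det(w,\cdot)$, and put $P_c^\pm=\pm w_{c\mp1}w_{c\pm1}^\vee$. Then $P_c^++P_c^-=I$, and Strassen's seven products are
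$$AB=\operatorname{tr}(A)\operatorname{tr}(B)\,I-\sum_{c,\pm}\operatorname{tr}(P_c^\pm A)\operatorname{tr}(P_{c\mp1}^\pm B)\,P_{c\pm1}^\pm. \tag{1}$$

By de Groote's classification [3], every exact real rank-7 decomposition is obtained, up to permutation and rescaling, by applying (1) to $X^{-1}AY$ and $Y^{-1}BZ$ and returning $X(\cdot)Z^{-1}$. We may take $X,Y,Z$ real with determinants $\pm1$. The left encoding forms are
$$u_0(A)=\operatorname{tr}(X^{-1}AY),\qquad u_c^\pm(A)=\operatorname{tr}(P_c^\pm X^{-1}AY),$$
and they obey $u_c^++u_c^-=u_0$.

The vectors $Xw_1,Xw_2,Xw_3$ are the sides of a triangle of area $1/2$, which we call the triangle of $X$. Up to gauge, just one realization has all three triangles equilateral. Its squared coefficient norms are $2$ in one term and $4/3$ in the other six. It therefore has $\Phi=200/9$ and is $T^*$ [1, Theorem 1].

Put
$$N_c=Xw_cw_c^\vee Y^{-1},\qquad R_c=Z(P_c^+-P_c^-)Z^{-1}.$$
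Then $u_0(N_c)=0$, $u_c^\pm(N_{c'})=\pm\delta_{cc'}$ and $\operatorname{tr}R_c=0$. Every error vector $\eta\in\mathbb R^7$ on the left operands has a unique expression
$$\eta_0=u_0(\Delta),\qquad\eta_c^\pm=u_c^\pm(\Delta)+\xi_c .$$
Here $\Delta$ is a perturbation of $A$, and $\xi\in\mathbb R^3$ records the failure of the three relations.

The identity $\sum_\pm\operatorname{tr}(P_{c\mp1}^\pm B)P_{c\pm1}^\pm=w_cw_c^\vee B(P_c^+-P_c^-)$ shows that $\eta$ causes the output error $\Delta B-\sum_c\xi_cN_cBR_c$. For Gaussian $B$, half of its mean square is
$$G(\eta)=\|\Delta\|^2+K(\xi),\qquad K(\xi)=\tfrac12\Big\|\sum_c\xi_c\,N_c\otimes R_c\Big\|^2. \tag{2}$$
The $N_c$ are linearly independent, so $G$ is positive definite.

For $s\in\{\pm1\}^3$, let $I_s$ index the four forms $u_0,u_1^{s_1},u_2^{s_2},u_3^{s_3}$. These forms have determinant $\pm1$. Indeed, $E_{11}$ and the three matrices $w_cw_c^\vee$ are a basis of the integer matrices, on which the forms of (1) are triangular with diagonal entries $\pm1$. The change of basis preserves volume.

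### 3.2 The Lower Bound

**Lemma 2 (entropy of joint rounding).** *Let $x=(x_1,\dots,x_d)$, with $x_i\in\mathbb R^L$, consist of $L$ independent samples of a centered Gaussian vector with variances $\sigma_i^2$ and nonsingular correlation matrix $C$. Let $\hat x_i$ be discrete, with $H(\hat x_i)\le Lb$ and $\mathbb E\|\hat x_i-x_i\|^2\le\nu L\sigma_i^2$. Then, with $\chi=\operatorname{tr}(C^{-1})/d$,*
$$\frac{2^{2h(x\mid\hat x)/(dL)}}{2\pi e}\ \ge\ \frac{4^{-b}\big(\prod_i\sigma_i^2\big)^{1/d}}{(1+\sqrt{\nu\chi})^2}.$$

**Lemma 3 (determinant certificate).** *For every rank-7 realization there are a distribution on $s\in\{\pm1\}^3$ and positive definite forms $Q_s$ on $\mathbb R^{I_s}$ such that, for all $\eta$,*
$$G(\eta)\ge\mathbb E_s\,Q_s(\eta_{I_s}),\qquad\text{and}\qquad \mathbb E_s\Big(\det Q_s\prod_{r\in I_s}\|u_r\|^2\Big)^{1/4}\ge\kappa^2 .$$
*The second inequality is strict unless the triangles of $X$ and $Y$ are equilateral.*

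*Proof of the lower bound in Theorem 1.* Fix $m$ and a sequence of rules with $\nu\to0$. Put $d=4^\ell$ and $L=m^2$.

Write $\hat x_r=\tilde x_r+\eta_r$, where $\tilde x_r$ is the $L^2$ projection onto linear functions of $A$. Write $\hat y_r=\tilde y_r+\zeta_r$ in the same way. Projections are contractions, so $\tilde x_r\to x_r$ and $\tilde y_r\to y_r$ as linear maps. Since the two sides are independent, the output error splits into four orthogonal parts:
$$\sum_rW_r\otimes\tilde x_r\tilde y_r-AB,\quad \sum_rW_r\otimes\eta_r\tilde y_r,\quad \sum_rW_r\otimes\tilde x_r\zeta_r,\quad \sum_rW_r\otimes\eta_r\zeta_r .$$

Let $\Sigma$ be the second-moment matrix of $(\eta_r)_r$, averaged over the $L$ positions in a block. Let $G$ now denote the Kronecker product of the forms (2) over the levels. With $y_r$ in place of $\tilde y_r$, the second part contributes exactly $\operatorname{tr}(G\Sigma)/d$ to $\mathcal E$. As $G$ is positive definite and $m$ is fixed, restoring $\tilde y_r$ changes this by a factor $1+o(1)$.

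Draw the signs of Lemma 3 independently at each level. Let $I$ be the product of the chosen index sets and $Q$ the Kronecker product of the chosen forms. Kronecker products preserve the order of positive semidefinite matrices. The arithmetic–geometric mean inequality then gives
$$\frac{\operatorname{tr}(G\Sigma)}d\ \ge\ \mathbb E\,\frac{\operatorname{tr}(Q\Sigma_I)}d\ \ge\ \mathbb E\,(\det Q\,\det\Sigma_I)^{1/d}. \tag{3}$$

The map $A\mapsto x_I$ is a linear bijection. Hence $\tilde x_I$ is the image of $x_I$ under a linear map tending to the identity, and
$$h(x_I\mid\hat x_I)=h(\eta_I\mid\hat x_I)+o(1)\le\tfrac L2\log\det(2\pi e\,\Sigma_I)+o(1).$$
Lemma 2 therefore yields
$$(\det\Sigma_I)^{1/d}\ge(1-o(1))\,4^{-b}\Big(\prod_{r\in I}\|u_r\|^2\Big)^{1/d}.$$
After substitution in (3), the expectation factors over the levels. By Lemma 3, the second part contributes at least $(1-o(1))4^{-b}\kappa^{2\ell}$.

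The $2\times2$ adjugate is an isometry that reverses products and exchanges $P_c^+$ with $P_c^-$. Together with transposition of the blocks, it identifies the right operands of $(X,Y,Z)$ with the left operands of $(Z,Y,X)$. The third part thus obeys the same bound, and $\mathcal K(D)\ge\kappa^\ell$. The inequality is strict unless all three triangles are equilateral at every level. ∎

For unbiased rules, $\tilde x=x$ and $\tilde y=y$, so no limit is needed. At $T^{*\otimes\ell}$ the certificate has $\chi=2^\ell$ (Appendix B). Every unbiased rule for this recursion, at every rate and block size, consequently satisfies
$$\mathcal E\ \ge\ \frac{2\cdot4^{-b}\,\kappa^{2\ell}}{(1+\sqrt{2^\ell\nu})^2}.$$

### 3.3 Attainment at $T^*$

Take $X=Y=Z$ equilateral at every level. Set $e_0=u_0$ and $e_c=u_c^+$, so that $u_c^-=e_0-e_c$. The $d=4^\ell$ tensor products $e_{\mathbf i}$, for $\mathbf i\in\{0,1,2,3\}^\ell$, are a basis of the linear forms. They span a lattice $M$ of covolume one.

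The *grade* of a product form is its number of factors $u_0$. An encoding form of grade $j$ has norm
$$\sigma_j=2^{j/2}(4/3)^{(\ell-j)/2},$$
and it is an integer combination of basis forms of grade at least $j$.

Given lattices $\Lambda_0\supseteq\cdots\supseteq\Lambda_\ell$ in the block space $\mathbb R^L$, define
$$\mathcal L=\{A:\ e_{\mathbf i}(A)\in\Lambda_{\operatorname{grade}(\mathbf i)}\text{ for all }\mathbf i\}. \tag{4}$$
For $A\in\mathcal L$, each of the $7^\ell$ encoded blocks lies in the lattice of its own grade. Rounding the input to $\mathcal L$ therefore removes the need for any later rounding.

The constant $\kappa^\ell$ is the geometric mean of the norms $\|e_{\mathbf i}\|$. We must show that this volume count determines the actual distance to $\mathcal L$. The possible obstructions come from rational subspaces $F$ of the space of forms.

Let $\operatorname{vol}(F)$ be the covolume of $F\cap M$ in its span. Let $\mathcal F_j$ be the span of the basis forms of grade at least $j$. Put
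$$f_j=\dim(F\cap\mathcal F_j)-\dim(F\cap\mathcal F_{j+1}),\qquad \operatorname{wt}(F)=\prod_{j=0}^\ell\sigma_j^{f_j}.$$

**Lemma 4 (volume inequality).** *Every rational subspace $F$ satisfies $\operatorname{wt}(F)\le\kappa^{\ell\dim F}\operatorname{vol}(F)$.*

**Lemma 5 (nested lattices).** *For every $\epsilon>0$ and all large $L$ there are nested lattices with*
$$\operatorname{covol}(\Lambda_j)^{1/L}\ge(1-\epsilon)\sqrt{2\pi e}\,\sigma_j$$
*such that a point uniform modulo $\mathcal L$ has mean squared distance at most $(1+\epsilon)\kappa^{2\ell}dL$ from $\mathcal L$.*

*Proof of attainment in Theorem 1.* Fix such lattices with $L=m^2$. Let $\hat A,\hat B$ be nearest points of $\delta\mathcal L$ to $A,B$, and put $\hat x_r=u_r(\hat A)$ and $\hat y_r=v_r(\hat B)$. The $v_r$ are a permutation of the $u_r$, so both sides lie on the stated grids. The computed product is exactly $\hat A\hat B$, and $\nu\to0$ as $\delta\to0$.

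Add to $\hat x_r$ an independent point uniform on a cell of $\delta\Lambda_j$, where $j$ is its grade. The Gaussian bound on differential entropy gives
$$H(\hat x_r)+\log\operatorname{covol}(\delta\Lambda_j)\le\tfrac L2\log(2\pi e\,\sigma_j^2)+o(1).$$
The rule thus has rate $b$ with $2^{-b}=(1-\epsilon-o(1))\delta$.

The scaled error $(\hat A-A)/\delta$ is a bounded periodic function of $A/\delta$. By the Riemann–Lebesgue lemma it is asymptotically independent of $A$ and distributed as the error at a uniform point. The same holds for $B$. In
$$\hat A\hat B-AB=(\hat A-A)B+A(\hat B-B)+O(\delta^2),$$
the first two terms therefore have expected inner product $o(\delta^2)$. It follows that
$$\mathcal E=(2\mu+o(1))\,\delta^2, \tag{5}$$
where $\mu$ is the mean squared rounding error per entry at a uniform point. Here $\mu\le(1+\epsilon)\kappa^{2\ell}$. Letting $\epsilon\to0$ finishes the proof. ∎

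## 4 Attainment in Integer Words

The exact constant in Theorem 1 is approached by entropy-coded vector quantizers of growing dimension. Its growth rate is already available with scalar integers.

**Theorem 6 (integer words).** *Every depth-$\ell$ recursion satisfies $\mathcal K_{\mathbb Z}(D)^2\ge\frac6{\pi e}\kappa^{2\ell}$. For $D=T^{*\otimes\ell}$:*

1. *$\mathcal K_{\mathbb Z}(D)=O(\ell\,\kappa^\ell)$.*
2. *An explicit rule achieves $\mathcal E\le\big(2.17\,(68/45)^\ell+o(1)\big)\,\delta^2/6$. Its steps differ by powers of two, and it uses $O(\ell)$ arithmetic operations per input entry.*

The explicit rule is Babai's nearest-plane method [13] in the basis $e_{\mathbf i}$. It visits the basis forms in lexicographic order. At each form it moves $A$ along the corresponding Gram–Schmidt direction until the form's value lies on its grid. Appendix E gives the proof.

| Realization and rule | RMS growth per level | Bits per level |
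|---|---|---|
| Classic Strassen, uncorrelated noise [1] | $2$ | $1$ |
| $T^*$, uncorrelated noise [1] | $5/3$ | $0.737$ |
| Classic Strassen, inputs rounded with one common step | $\sqrt2$ | $0.5$ |
| $T^*$, explicit error feedback | $\sqrt{68/45}=1.2293$ | $0.298$ |
| Optimum | $(128/27)^{1/8}=1.2147$ | $0.281$ |

The gain is present at depth one. Giving $u_0$ twice the step of the other six operands, error feedback achieves the RMS ratio $\sqrt{347/180}=1.388$.

These constants also affect when a level is worth using. Suppose a $b$-bit product costs $b^2$, and one level needs $\beta$ extra bits to match cubic accuracy. The level pays when $7(b+\beta)^2<8b^2$. Using leading-order constants, the threshold is about $10.7$ bits under uncorrelated noise, $6.9$ bits for the depth-one integer rule, and $4.1$ bits at the floor.

## 5 Conclusion

At high resolution, the accuracy that a rank-7 recursion must give up is $(7-3\log3)/8$ bits per level. The realization $T^*$ of [1] is the only one that attains this value. More than $60\%$ of its bit loss under uncorrelated noise can be removed by changing the rounding rule.

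The result has a definite scope. It concerns iid Gaussian inputs rounded separately, exact accumulation, and one common rate for all products. The realization may vary between levels but not between branches of one level. The lower bound applies to e4m3 through its entropy, but we do not determine the best leading constant for that format, and we report no measurements. Unequal rates and other base algorithms remain open.

# Technical Appendix

## A The Entropy Inequality

We prove Lemma 2 with Ozarow's device of an auxiliary noisy copy [14]. Rescale so that all $\sigma_i=1$. Let $z=x+\sqrt\tau\,g$, with $g$ standard Gaussian and independent of $(x,\hat x)$. Then
$$dLb\ \ge\ \sum_iI(\hat x_i;z)+H(\hat x\mid z)\ \ge\ \sum_iI(\hat x_i;z)+h(x\mid z)-h(x\mid\hat x).$$
The distortion bound gives
$$I(\hat x_i;z)\ge h(z_i)-h(z_i-\hat x_i)\ge\frac L2\log\frac1{\tau+\nu}.$$
The conditional covariance of one sample of $x$ given $z$ is $\tau(I+\tau C^{-1})^{-1}$. By the arithmetic–geometric mean inequality,
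$$h(x\mid z)\ge\frac{dL}2\log\frac{2\pi e\,\tau}{1+\tau\chi}.$$
Together these give
$$h(x\mid\hat x)\ge\frac{dL}2\log\frac{2\pi e\,4^{-b}}{(1+\nu/\tau)(1+\tau\chi)}.$$
Take $\tau=\sqrt{\nu/\chi}$. ∎

## B Proof of the Determinant Certificate

**Triangle identities.** Let $\theta_c(X)$ be the angle opposite the side $Xw_c$. Since the area is $1/2$,
$$\|Xw_{c-1}\|\,\|Xw_{c+1}\|=\frac1{\sin\theta_c(X)},\qquad\prod_c\|Xw_c\|^2=\frac1{\prod_c\sin\theta_c(X)}.$$
The last quantity is at least $8/(3\sqrt3)$, with equality only for an equilateral triangle. It is at least $2$ if the triangle is not acute.

Define the Gram matrices $\mathsf N_{cc'}=\langle N_c,N_{c'}\rangle$ and $\mathsf R_{cc'}=\frac12\langle R_c,R_{c'}\rangle$. Then $K(\xi)=\xi^\top(\mathsf N\circ\mathsf R)\xi$, where $\circ$ is the entrywise product. From $w^\vee Y^{-1}=\det(Y)(Yw)^\vee$ we obtain
$$\mathsf N_{cc'}=\langle Xw_c,Xw_{c'}\rangle\langle Yw_c,Yw_{c'}\rangle,\qquad\|u_c^\pm\|=\|Xw_{c\pm1}\|\,\|Yw_{c\mp1}\|.$$
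Consequently
$$\Pi:=\prod_{c,\pm}\|u_c^\pm\|=\mathsf N_{11}\mathsf N_{22}\mathsf N_{33}\ge\frac{64}{27},\qquad\|u_0\|^2=\|YX^{-1}\|^2\ge2. \tag{B.1}$$
The bound on $\Pi$ is strict unless the triangles of $X$ and $Y$ are equilateral.

Put $t_c=\cot\theta_c(Z)=-\langle Zw_{c-1},Zw_{c+1}\rangle$, so that $t_1t_2+t_2t_3+t_3t_1=1$. Any two $2\times2$ matrices satisfy
$$\langle S,S'\rangle=\operatorname{tr}(SS')+(S_{12}-S_{21})(S'_{12}-S'_{21}).$$
Direct calculation gives $\operatorname{tr}(R_cR_{c'})=4\delta_{cc'}-2$ and $(R_c)_{12}-(R_c)_{21}=-2\det(Z)\,t_c$. Hence
$$\mathsf R=2I-\mathbf 1\mathbf 1^\top+2tt^\top. \tag{B.2}$$

**Reduction.** The matrix on which the forms indexed by $I_s$ take the values $\eta_{I_s}$ is
$$\Delta_s=\Delta+\sum_cs_c\xi_cN_c .$$
We will find a distribution invariant under $s\mapsto-s$ and a positive definite form $Q\le\|\cdot\|^2$ on $2\times2$ matrices such that
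$$\mathbb E_s\,Q\Big(\sum_cs_c\xi_cN_c\Big)\le K(\xi),\qquad\Pi\det Q\ge\frac{64}{27}. \tag{B.3}$$

Set $Q_s(\eta_{I_s})=Q(\Delta_s)$. Then $\det Q_s=\det Q$, because the four forms have determinant $\pm1$. Sign symmetry cancels the cross term between $\Delta$ and $\xi$, so (B.3) gives the first inequality of Lemma 3. Pairing $s$ with $-s$ and taking geometric means bounds the second expression below by
$$\big(\|u_0\|^2\,\Pi\det Q\big)^{1/4}\ge(128/27)^{1/4}=\kappa^2 .$$
It remains to prove (B.3). We use throughout that the entrywise product of positive semidefinite matrices is positive semidefinite.

**Case 1: the triangle of $Z$ is not obtuse.** All $t_c$ are nonnegative. Let $s^{(c)}$ have entry $+1$ in position $c$ and $-1$ elsewhere. Choose $\pm s^{(c)}$ with total probability $t_{c-1}t_{c+1}$. By (B.2),
$$\mathsf R=\mathbb E_s\,ss^\top+2\operatorname{diag}(t_1^2,t_2^2,t_3^2).$$
Thus (B.3) holds with $Q=\|\cdot\|^2$.

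In the remaining cases we may assume $t_1=-a<0$. Then $t_2,t_3>0$ and $t_2t_3=1+a(t_2+t_3)$. Choose $s=\pm(1,-1,-1)$. With $\tau=1/(t_2t_3)\in(0,1)$, equation (B.2) becomes
$$\mathsf R-ss^\top=2(1-\tau)\,tt^\top+2\tau\,(tt^\top\circ S),\qquad S=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}. \tag{B.4}$$

**Case 2: the triangle of $X$ or of $Y$ is acute.** An acute triangle has $\cos^2\theta_2+\cos^2\theta_3<1$. Therefore
$$\frac{\mathsf N_{12}^2}{\mathsf N_{11}\mathsf N_{22}}+\frac{\mathsf N_{13}^2}{\mathsf N_{11}\mathsf N_{33}}<1,$$
which implies $S\circ\mathsf N\succeq0$. By (B.4), the choice $Q=\|\cdot\|^2$ again works.

**Case 3: neither is acute.** Now $\Pi\ge4$. Since $S+E_{11}\succeq0$, equation (B.4) gives
$$\Big\|\sum_cs_c\xi_cN_c\Big\|^2\le K(\xi)+2\tau a^2\,\mathsf N_{11}\,\xi_1^2. \tag{B.5}$$

Applying $u_1^\pm$ to the first factor of $\sum_c\xi_cN_c\otimes R_c$ leaves $\pm\xi_1R_1$. Hence $(1+2a^2)\xi_1^2\le\|u_1^\pm\|^2K(\xi)$ for both signs. The triangle identities give $\mathsf N_{22}\mathsf N_{33}\ge1$, so
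$$\min_\pm\|u_1^\pm\|^2\le\sqrt{\mathsf N_{22}\mathsf N_{33}}\le\mathsf N_{22}\mathsf N_{33}.$$

Next, $t_2t_3\ge1+2a\sqrt{t_2t_3}$ implies $\sqrt{t_2t_3}\ge1+a$, and then $t_2t_3\ge1+2a+2a^2$. Using $1+2a^2\ge2\sqrt2\,a$ twice,
$$(1+2a^2)\,t_2t_3\ge(8+4\sqrt2)\,a^2>12a^2 .$$
The last term of (B.5) is therefore at most $(\Pi/6)K(\xi)$.

View $K$ as a form on $\operatorname{span}(N_c)$ through the map $\xi\mapsto\sum_cs_c\xi_cN_c$. The excess in (B.5) has rank one, so at most one eigenvalue of $K$ is below $1$. That eigenvalue is at least $(1+\Pi/6)^{-1}$. Let $Q$ be $K$ with its eigenvalues capped at $1$, extended by $\|\cdot\|^2$ on the orthogonal complement. The first part of (B.3) holds, and
$$\Pi\det Q\ge\frac{\Pi}{1+\Pi/6}\ge\frac{12}5>\frac{64}{27}.$$
This proves (B.3), and with (B.1) it gives the strictness statement. ∎

**The value of $\chi$ at $T^*$.** Case 1 applies, with $\mathsf N_{cc}=4/3$ and $\mathsf N_{cc'}=1/3$ for $c\ne c'$. For $s=\pm s^{(c)}$, the dual basis of $I_s$ consists of $\frac12(I-\sum_cs_cN_c)$ and the three matrices $s_cN_c$. Each has squared norm $4/3$. Thus $\chi=\frac14\cdot\frac43\,(2+3\cdot\frac43)=2$ at one level, and $\chi=2^\ell$ at depth $\ell$.

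## C Proof of the Volume Inequality

**Symmetric minimizers.** For a Euclidean lattice, $\log\operatorname{vol}$ is submodular:
$$\operatorname{vol}(F+F')\operatorname{vol}(F\cap F')\le\operatorname{vol}(F)\operatorname{vol}(F').$$
Only finitely many rational subspaces have volume below a given bound [15].

Add to $\log\operatorname{vol}$ any bounded submodular function. The sum attains its minimum, and its minimizers are closed under addition of subspaces. The largest minimizer is therefore invariant under every symmetry of the function. This use of symmetry for tensor products of lattices goes back to Bost; see [16], which also studies multiplicity-free actions.

Up to a multiple of $\dim F$, the function $\log\operatorname{wt}(F)$ is a positive multiple of $\sum_{j\ge1}\dim(F\cap\mathcal F_j)$. It is supermodular, so the principle applies to
$$\psi(F)=\log\operatorname{vol}(F)+\ell\dim F\,\log\kappa-\log\operatorname{wt}(F).$$
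We must prove $\psi\ge0$.

**Invariant subspaces.** At one level,
$$\|e_0\|^2=2,\quad\langle e_0,e_c\rangle=1,\quad\|e_c\|^2=\tfrac43,\quad\langle e_c,e_{c'}\rangle=\tfrac13\quad(c\ne c'). \tag{C.1}$$
Let $\mathcal G=S_3\times C_2$ act by permuting the $e_c$ and by sending every $e_c$ to $e_0-e_c$, with $e_0$ fixed. It preserves the lattice and the metric. With $k_c=e_c-e_0/2$, the space splits into three inequivalent, absolutely irreducible parts:
$$V_0=\langle e_0\rangle,\qquad V_1=\langle k_1+k_2+k_3\rangle,\qquad V_2=\langle k_1-k_2,\ k_2-k_3\rangle .$$

The $\mathcal G^\ell$-invariant subspaces at depth $\ell$ are thus the sums of the spaces $V_{\mathbf t}=V_{t_1}\otimes\cdots\otimes V_{t_\ell}$. In particular, $\mathcal F_j$ is the sum of those with at least $j$ factors $V_0$. So $\psi$ is $\mathcal G^\ell$-invariant, and it suffices to treat an invariant $F$.

**Interpolation.** A $\mathcal G$-invariant metric has three parameters. They are $\alpha_0=\|e_0\|^2$ and the eigenvalues $\alpha_1,\alpha_2$ of the Gram matrix of the $k_c$, on $\mathbf 1$ and on $\mathbf 1^\perp$. The determinant of the metric is $\alpha_0\alpha_1\alpha_2^2$.

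For fixed invariant $F$, its log-volume in the tensor power of such a metric is affine in $(\log\alpha_0,\log\alpha_1,\log\alpha_2)$. The metric (C.1) has parameters $(2,\frac12,1)$. Absorbing $\operatorname{wt}$ and $\kappa$ into the metric shows that $\psi(F)$ is the log-volume of $F$ for
$$\alpha^*=\kappa^2\,(1,\tfrac38,\tfrac34).$$
This metric has determinant $27\kappa^8/128=1$, and it is proportional to $(\frac43,\frac12,1)$.

Three invariant metrics give the lattice an absolutely irreducible automorphism group.

| Lattice | Description | Parameters up to scale |
|---|---|---|
| $A_2\otimes A_2$ | Metric (C.1): the endomorphisms of a hexagonal lattice | $(2,\frac12,1)$ |
| $A_4$ | $e_0=g_4-g_5$ and $e_c=g_4-g_c$, with $g_i$ orthonormal | $(2,\frac52,1)$ |
| $D_4$ | Squared norms $2$, the $e_c$ orthogonal, and $\langle e_0,e_c\rangle=1$ | $(1,\frac14,1)$ |

Suitable groups are $S_3\times S_3$, acting on the left and right, and the two Weyl groups. Normalize each metric to determinant one. The $\ell$-th power of its group acts irreducibly on the tensor power. The largest minimizer of $\log\operatorname{vol}$ is then zero or the whole space, and both have log-volume $0$. Hence every rational subspace has nonnegative log-volume in each of the three metrics.

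Finally, take the weights
$$\lambda_D=\log\tfrac32,\qquad\lambda_A=\lambda_D/\log5,\qquad\lambda_0=1-\lambda_A-\lambda_D .$$
They are positive, with approximate values $0.585$, $0.252$ and $0.163$. They satisfy
$$2^{\lambda_0+\lambda_A}=\tfrac43,\qquad(\tfrac12)^{\lambda_0}(\tfrac52)^{\lambda_A}(\tfrac14)^{\lambda_D}=\tfrac12 .$$
So $\log\alpha^*$ is a convex combination of the logarithms of the three normalized parameter vectors. Affinity gives $\psi(F)\ge0$. ∎

## D Construction of the Nested Lattices

We use lattices defined by random parity checks modulo a prime, as in [17]. Nested lattices were used in [18] to make quantization compatible with sums. Here the same checks act on many blocks, and Lemma 4 controls the resulting dependence.

Identify a matrix with its coordinates $(e_{\mathbf i}(A))_{\mathbf i}$. This preserves volume. Norms remain those of the matrices. Implied constants may depend on $\ell$ and $\epsilon$.

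**An error distribution.** Let $g$ be a standard Gaussian $2^\ell\times2^\ell$ matrix conditioned on a centered ball so large that $h(g)\ge\frac d2\log(2\pi e)-\epsilon/2$. For large $t$, round the coordinates of $t\kappa^\ell g$ to obtain a finitely supported vector $E\in\mathbb Z^d$. Write $E_F$ for the values on $E$ of the forms in $F$.

We claim that, once $t$ is large, every rational $F$ of dimension $f\ge1$ satisfies
$$H(E_F)\ge f\log(\sqrt{2\pi e}\,t)+\log\operatorname{wt}(F)-\epsilon. \tag{D.1}$$

First fix $F$. Extend a basis of $F\cap M$ to a basis of $M$, and write $E=(E_F,E')$ accordingly. The rounding cells have volume one, so
$$H(E)\ge d\log(\sqrt{2\pi e}\,t\kappa^\ell)-\epsilon/2 .$$
The covariance of $E/(t\kappa^\ell)$ tends to the Gram matrix of this basis times a scalar at most one. The Schur complement of the $F$-block in that Gram matrix has determinant $\operatorname{vol}(F)^{-2}$. Add an independent uniform unit-cube vector to $E'$, regress linearly on $E_F$, and apply the Gaussian entropy bound. This gives
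$$H(E'\mid E_F)\le(d-f)\log(\sqrt{2\pi e}\,t\kappa^\ell)-\log\operatorname{vol}(F)+o(1).$$
Subtraction and Lemma 4 prove (D.1) for any fixed finite family of subspaces.

For uniformity, suppose $f<d$, and let $\lambda$ be the last successive minimum of the annihilator of $F$ in $\mathbb Z^d$. Each value of $E$ has probability $O(t^{-d})$. The support lies in a ball of radius $O(t)$, and a coset of the annihilator meets that ball in $O(t^{d-f-1}(1+t/\lambda))$ points. Therefore
$$H(E_F)\ge f\log t+\log\min(t,\lambda)-O(1).$$
As $\operatorname{wt}$ is bounded, this proves (D.1) when $t$ and $\lambda$ exceed a constant. Only finitely many $F$ have smaller $\lambda$, so the claim follows. Fix such a $t$.

**Random checks.** Choose a prime $p$ larger than the absolute value of every minor of a matrix whose columns are differences of support points of $E$. Such matrices and their submatrices have the same rank over $\mathbb Q$ and over $\mathbb F_p$. Put $n_{-1}=0$ and
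$$n_j=\Big\lfloor L\,\frac{\log(\sqrt{2\pi e}\,t\sigma_j)-3\epsilon}{\log p}\Big\rfloor .$$
Draw $z_1,z_2,\dots$ independently and uniformly from $\mathbb F_p^L$, and set
$$\Lambda_j=\{x\in\mathbb Z^L:\ z_i\cdot x\equiv0\pmod p\text{ for }i\le n_j\}.$$
The lattice $\mathcal L$ of (4) is the kernel of the syndrome map $\phi:\mathbb Z^{d\times L}\to\mathbb F_p^n$, where $n=\sum_{\mathbf i}n_{\operatorname{grade}(\mathbf i)}$.

Consider two arrays whose columns lie in the support of $E$. Let $F$ be the space of forms vanishing on every column of their difference. Only finitely many $F$ can occur, independently of $L$. In the difference, the rows of grade at least $j$ have rank $\dim\mathcal F_j-\dim(F\cap\mathcal F_j)$. The syndromes agree exactly when, for each $j$, the checks $z_i$ with $n_{j-1}<i\le n_j$ annihilate those rows. This has probability
$$p^{-n}\,p^{\sum_jn_jf_j}.$$
By (D.1), the second factor is at most $2^{L(H(E_F)-2\epsilon)}$ whenever $F\ne0$.

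**Covering.** Let the $L$ columns be independent copies of $E$. Call an array *typical* if:

- its squared norm is at most $(1+\epsilon)t^2\kappa^{2\ell}dL$; and
- for each relevant $F\ne0$, its sequence of $F$-values has probability at most $2^{-L(H(E_F)-\epsilon)}$.

By the law of large numbers, an array is typical with probability $1-o(1)$ as $L\to\infty$.

Draw two independent arrays conditioned on typicality. The case $F=0$ contributes at most $p^{-n}$ to the probability that their syndromes agree. Each other $F$ contributes at most $(1+o(1))p^{-n}2^{-L\epsilon}$. Some choice of checks therefore has collision probability at most $(1+o(1))p^{-n}$.

For that choice, Cauchy–Schwarz shows that typical arrays realize a fraction $1-o(1)$ of all syndromes. In particular the homomorphism $\phi$ is onto. The checks are then independent, and $\operatorname{covol}(\Lambda_j)=p^{n_j}$.

Thus all but a fraction $o(1)$ of the integer cosets of $\mathcal L$ contain a typical array. Every other coset has a representative of squared norm $O(p^2L)$. Rounding a real point to the integer grid moves it by $O(\sqrt L)$, which is at most $\epsilon t\sqrt L$ if $t$ was chosen large. Dividing the lattices by $t$ and adjusting $\epsilon$ proves Lemma 5. ∎

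## E Proofs for Integer Words

**The lower bound.** An integer variable with second moment $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$. By subadditivity and concavity, an integer rule has rate at most $\log(\sqrt{2\pi e}/\delta)+o(1)$. Theorem 1 then gives $\mathcal K_{\mathbb Z}(D)^2\ge\frac{12}{2\pi e}\kappa^{2\ell}$.

For both upper bounds we use (4) with $L=1$ and $\Lambda_j=q_j\mathbb Z$, where $q_j\ge\sigma_j$ and $q_{j+1}/q_j$ is an integer. Larger blocks are rounded position by position. Equation (5) holds for any rounding map with bounded periodic error, so the limit of $6\mathcal E/\delta^2$ is $12\mu$.

**Part 1.** We use the reverse Minkowski theorem [19]: if every sublattice of a lattice $\Gamma\subset\mathbb R^d$ has covolume at least one in its span, then
$$\sum_{y\in\Gamma}e^{-\pi t^2\|y\|^2}\le\tfrac32\qquad\text{for }t=10(\log d+2).$$

Let $q_j$ be the power of $5$ in $[\sigma_j,5\sigma_j)$. The dual of $\mathcal L$ is
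$$M'=\sum_jq_j^{-1}(M\cap\mathcal F_j),$$
which is $\mathcal G^\ell$-invariant and contains $M$ with index a power of $5$.

The projections onto the spaces $V_{\mathbf t}$ have denominators prime to $5$. After localization at $5$, both $M$ and $M'$ therefore split along these spaces. On a space with exactly $j$ factors $V_0$, they differ by the scalar $q_j^{-1}$. For invariant $F$ this gives
$$[F\cap M':F\cap M]=\prod_jq_j^{f_j}\le5^{\dim F}\operatorname{wt}(F).$$
By Lemma 4, $F\cap M'$ has covolume at least $(5\kappa^\ell)^{-\dim F}$. The principle of symmetric minimizers extends this bound to every rational $F$.

Apply the reverse Minkowski theorem to $5\kappa^\ell M'$, and put $\rho=5\kappa^\ell t$. By Poisson summation, the Gaussian with density proportional to $e^{-\pi\|x\|^2/\rho^2}$, reduced modulo $\mathcal L$, has density at least half the uniform density. Its variance per coordinate is $\rho^2/(2\pi)$. Hence $\mu\le\rho^2/\pi=O(\ell^2\kappa^{2\ell})$.

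**Part 2.** By (C.1), the squared Gram–Schmidt lengths of $e_0,e_1,e_2,e_3$ are $2,\frac56,\frac45,\frac34$. In lexicographic order, the Gram–Schmidt vectors $e^*_{\mathbf i}$ at depth $\ell$ are tensor products of those at one level.

Moving $A$ along $e^*_{\mathbf i}$ leaves all earlier forms unchanged, so the rule ends in $\mathcal L$. At a uniform input, each rounding residual is uniform on a centered interval of length $q_{\operatorname{grade}(\mathbf i)}$. The moves are orthogonal, and so
$$12\mu=\frac1{4^\ell}\sum_{\mathbf i}\frac{q_{\operatorname{grade}(\mathbf i)}^2}{\|e^*_{\mathbf i}\|^2}.$$
With $\sigma_j$ in place of $q_j$, the right side equals
$$\Big[\tfrac14\big(1+\tfrac85+\tfrac53+\tfrac{16}9\big)\Big]^\ell=(68/45)^\ell .$$

Take $q_j=2^{\theta+\lceil\log\sigma_j-\theta\rceil}$. For $\theta$ uniform in $[0,1)$, the mean of $q_j^2/\sigma_j^2$ is $3/\ln4<2.17$. Some $\theta$ therefore gives the stated bound. The best one is among the $\ell+1$ values for which some $q_j$ equals $\sigma_j$. At depth one, the choice $q_1=2q_0=2\sigma_0$ gives
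$$12\mu=\tfrac14\big(\tfrac83+\tfrac85+\tfrac53+\tfrac{16}9\big)=\tfrac{347}{180}.$$

For the cost, note that the unit triangular matrix taking rounding residuals to coordinate changes is an $\ell$-th Kronecker power. Split the coordinates into four consecutive groups. Round each group recursively, after adding fixed multiples of the displacements returned by the earlier recursive calls. This uses four recursive calls and $O(4^\ell)$ further operations. The total is $O(\ell4^\ell)$ operations for $4^\ell$ entries. ∎
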